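# A Complete Class of Estimating Functions for Model-Free Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) methods estimate a value function by multiplying each Bellman residual by an instrumental variable (IV) computed from the past. Ueno et al. (2008) conjectured that no other estimating function needs to be considered. In this article, we settle this question by means of *shuffling*, which averages a statistic over all trajectories that use the same transitions in a different order. We 1) prove that every estimating function becomes a shuffled IV function when shuffled, for episodic tasks of any length and for continuing tasks up to a sharp length threshold, 2) derive and attain the efficiency bound over all estimators when each trajectory has its own unknown environment, and 3) show that the best TD-type estimator can lose a factor exponential in the trajectory length. For stationary on-policy data with constant noise variance, by contrast, least-squares TD retains a fraction $1-\gamma^2$ of the information of the optimal instrument, and no estimator has a better guarantee.

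## 1. Introduction

Model-free policy evaluation estimates a value function without specifying the dynamics of the environment. Least-squares temporal difference (LSTD) learning does so by the IV method (Bradtke & Barto, 1996). Ueno et al. (2008) formulated the task as semiparametric inference and derived the optimal instrument, which leads to their gLSTD algorithm.

Their work left two questions. They conjectured that all admissible estimating functions have the IV form, even when the whole history may be used. They also noted that the optimal instrument is made of conditional expectations, which are hard to estimate in large state spaces. The two questions are linked. If the model can be learned, other estimating functions cannot improve on gLSTD asymptotically. If it cannot, the best attainable accuracy depends on which estimating functions exist.

Previous answers restrict either the estimating functions or the model. Godambe (1985) optimized within a class of martingales, and Ueno et al. (2011) showed that all *martingale* estimating functions for policy evaluation have the IV form. Chamberlain (1992) and Bonhomme et al. (2025) studied panel data whose dynamics may depend arbitrarily on the history, which discards the fact that a state behaves identically on every visit. Hoeffding (1977) found all symmetric unbiased estimators of zero for i.i.d. samples under moment constraints; this is our problem with a single state. Instance-dependent lower bounds for TD learning (Khamaru et al., 2021; Li et al., 2023) concern a fixed environment.

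In this article, we allow arbitrary functions of a Markov trajectory. As the main results, we show that the conjecture becomes true once IV functions are shuffled (Theorem 1), and that in continuing tasks this representation fails exactly when the trajectory is longer than the number of states (Theorem 2). We then obtain the efficient estimator for environments that cannot be learned (Theorem 3). Finally, we determine the worst-case price of not knowing the model (Theorem 4), and show that shuffling is indispensable: the gain can be exponential, and ordinary IV functions are not a complete class (Theorem 5).

## 2. Background

### 2.1. Markov Environments and the Bellman Equation

Let $\mathcal S$ be a set of $S$ states. An *episodic* task has an additional terminal state $\partial$, and a *continuing* task does not. A transition is a quadruple $e=(s,a,r,s')$ of state, action, reward and next state. An *environment* $P=(p_e)$ gives, for each $s\in\mathcal S$, a probability distribution on the transitions leaving $s$. As in Ueno et al. (2011), the policy is absorbed into $P$.

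The residual of a transition is
$$\epsilon_e(\theta)=r-x(s,s')^\top\theta,\qquad\theta\in\mathbb R^m,$$
where $x$ is known. For a state value function $\phi(s)^\top\theta$ with discount factor $\gamma\in(0,1)$, we have $x=\phi(s)-\gamma\phi(s')$. For the action value function of a policy $\pi$, with data collected by a deterministic policy $\pi_0$, we have $x=\phi(s,\pi_0(s))-\gamma\phi(s',\pi(s'))$. We call these the on-policy and off-policy problems. Features vanish at $\partial$.

Define the linear forms
$$\rho_s=\sum_{e\text{ leaving }s}p_e,\qquad\delta_s=\sum_{e\text{ leaving }s}p_e\,\epsilon_e(\theta).\tag{1}$$
Every environment has $\rho_s=1$. Let $\mathcal P_\theta$ be the set of environments satisfying the Bellman equation, that is, $\delta_s=0$ for all $s$.

**Assumption 1.** *The set of conceivable transitions is finite. From each $s\in\mathcal S$ to each $s'$, including $\partial$ in an episodic task, it contains two transitions with different rewards.*

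**Assumption 2.** *For each $\theta$ under consideration, $\mathcal P_\theta$ contains a positive environment, meaning one with all $p_e>0$.*

These assumptions express the learner's ignorance. The true environment may still be sparse.

### 2.2. Estimating Functions and Shuffling

A *path* $u$ is an initial state followed by consecutive transitions. We write $|u|$ for their number, $s(u)$ for the last state, and $p^u$ for the product of their probabilities. A *trajectory* $w$ is a path that has $T$ transitions or reaches $\partial$ earlier. Its proper prefixes are called *histories*.

A function $f(w;\theta)$ is an *estimating function* at $\theta$ if its mean is zero for every $P\in\mathcal P_\theta$ and every initial state. For an $m$-dimensional $f$ that is smooth in $\theta$, put
$$A=-\mathbb E[\partial f/\partial\theta],\qquad M=\mathbb E[ff^\top].$$
If $A$ is nonsingular, the estimator obtained from $n$ independent trajectories has asymptotic variance $n^{-1}A^{-1}MA^{-\top}$. We call $I_f=A^\top M^{-1}A$ the information of $f$. An estimating function is *admissible* if no other has an asymptotic variance that is never larger and is smaller in some environment.

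An *IV function* has the form
$$g_z(w;\theta)=\sum_t z(u_t)\,\epsilon_t(\theta),\tag{2}$$
where $u_t$ is the history before transition $t$ and $\epsilon_t$ is the residual of that transition. The instrument $z$ may depend on $\theta$. This class contains the estimating functions of LSTD, LSTD($\lambda$) and gLSTD, and every instrument learned from earlier transitions.

Two paths are *equivalent* if they have the same initial state and use each transition equally often. Let $[w]$ be the class of $w$. The *shuffle* of $f$ is
$$\bar f(w)=\frac1{|[w]|}\sum_{w'\in[w]}f(w').\tag{3}$$
These are the classes of Markov exchangeability (Diaconis & Freedman, 1980), and their sizes are given by a determinant (Whittle, 1955). Grünewälder and Obermayer (2011) used such averaging to construct unbiased tabular value estimators.

**Lemma 1.** *If $f$ is an estimating function, so is $\bar f$. It has the same $A$, and $M_{\bar f}\preceq M_f$, with equality only if $f=\bar f$ almost surely.*

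**Proof** Equivalent trajectories have the same probability in every environment. Hence $\bar f$ is the conditional expectation of $f$ given $[w]$, and the Rao–Blackwell argument applies. (Q.E.D.)

The shuffle of an IV function need not be an IV function, because transitions observed later can be moved into the history.

## 3. Main Results

We first identify the estimating functions.

**Theorem 1.** *Suppose that the task is episodic, or that $T\le S$. Then $f$ is an estimating function at $\theta$ if and only if $\bar f=\bar g_z$ for some instrument $z$.*

The proof is given in Appendix A. It does not use linearity in $\theta$, so it also covers nonlinear value models. Applying Lemma 1 in a positive environment gives the corrected form of the conjecture.

**Corollary 1.** *Under the conditions of Theorem 1, every admissible estimating function whose $A$ is nonsingular in some positive environment is a shuffled IV function.*

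In episodic tasks the instrument is explicit, and finiteness is unnecessary.

**Corollary 2.** *Consider an episodic task with an arbitrary state space and real rewards. Let $e_s^\pm$ be transitions from $s$ to $\partial$ with residuals $\pm1$. Every estimating function satisfies $\bar f=\bar g_z$, where*
$$z(u)=\tfrac12\left\{\bar f\big(ue_{s(u)}^+\big)-\bar f\big(ue_{s(u)}^-\big)\right\}.\tag{4}$$
*In particular, $f=g_z$ on every trajectory without a repeated state.*

**Proof** Fix $w$. Keep only its transitions and the transitions $e_s^\pm$ from its states. This finite model contains a positive environment: give the other transitions small probabilities and solve the Bellman equation with $e_s^\pm$. The episodic proof in Appendix A needs nothing more, so $\bar f=\bar g_{z'}$ on this model.

Averaging $z'$ over equivalent histories leaves $\bar g_{z'}$ unchanged, so we may take $z'$ constant on classes. A terminal transition stays last under shuffling. Therefore the difference in braces in eq. (4) is $2z'(u)$, and $z'=z$. Finally, $[w]=\{w\}$ if no state is repeated. (Q.E.D.)

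For continuing tasks, the threshold in Theorem 1 is exact.

**Theorem 2.** *In a continuing task with $S\ge3$ and $T>S$, there is an estimating function whose shuffle is not a shuffled IV function.*

**Proof** Fix a cycle of $S-1$ transitions through $J=\{2,\dots,S\}$, and let $C$ be the product of their probabilities. Let $B_t$ indicate that the trajectory goes once around this cycle from time $t$, starting at any of its states. Given the history, $B_t$ has mean $C\,1\{s_t\in J\}$. Define
$$f=\epsilon_0B_1+1\{s_1=1\}(\epsilon_0-\epsilon_1)B_2\tag{5}$$
if $s_0=1$, and $f=0$ otherwise. This uses $S+1$ transitions.

Starting from state 1, put $\alpha=\Pr(s_1=1)$ and $q=\mathbb E[\epsilon_01\{s_1=1\}]$. In every environment,
$$\mathbb E f=C\{(\delta_1-q)+q(1-\alpha)-\alpha(\delta_1-q)\}=(1-\alpha)\,C\,\delta_1.\tag{6}$$
Thus $f$ is an estimating function.

If $\bar f=\bar g_z$, then eq. (6) equals $\sum_uz(u)p^u\delta_{s(u)}$ in every environment. This polynomial identity extends to all real arrays with $\rho_s=1$. Fix the entries leaving state 1 so that $(1-\alpha)\delta_1\ne0$. For $j\in J$, set the entries from $j$ to state 1 to zero and require $\delta_j=0$. The sum then depends only on the entries leaving state 1.

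However, $C$ can still be varied freely, because two self-loops at $j$ suffice to solve $\rho_j=1$ and $\delta_j=0$. This is a contradiction. (Q.E.D.)

We next pass from estimating functions to arbitrary estimators. Suppose that each of $n$ independent trajectories has its own initial state and environment, drawn from an unknown distribution $\Pi$ on $\mathcal S\times\mathcal P_\theta$. Equivalently, the state of one large system contains an identifier, such as a user or a game level, that never recurs across trajectories. This is an incidental parameter problem (Neyman & Scott, 1948), and the optimal instrument of gLSTD cannot in general be estimated consistently. Let $p_\Pi$ be the distribution of a trajectory, and let $(\theta^*,\Pi^*)$ be the truth.

Theorem 2 has a statistical consequence here. Take $S=3$, $\theta^*=0$, and $x(s,s')=0,1,-1$ for $s'=1,2,3$. Two equally likely environments start at state 1. The first moves to state 2 and the second to state 3; both then move uniformly on $\{2,3\}$. Rewards have independent fair signs, with magnitude 1 in the first environment and 2 in the second. Every IV function, shuffled or not, has $A=0$. Yet eq. (5), for a cycle with rewards $+1$, has $A=1/32$.

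**Assumption 3.** *Under $\Pi^*$, every initial state has positive probability, and all $p_e$ are bounded below by a positive constant.*

Let $\mu_P(s)$ and $\sigma_P^2(s)$ be the conditional means of $x$ and $\epsilon(\theta^*)^2$ at state $s$. Define
$$\ell(w)=\mathbb E\Big[\sum_t\frac{\mu_P(s_t)}{\sigma_P^2(s_t)}\epsilon_t(\theta^*)\,\Big|\,w\Big],\qquad I_0=\mathbb E\sum_t\frac{\mu_P(s_t)\mu_P(s_t)^\top}{\sigma_P^2(s_t)}.\tag{7}$$
Here $I_0$ is the information that gLSTD would have if an oracle supplied its instrument. Let $\ell^*$ be the projection of $\ell$ in $L^2(p_{\Pi^*})$ onto the estimating functions at $\theta^*$, and let $I^*=\mathbb E[\ell^*\ell^{*\top}]$. Conditioning and projection give $I^*\preceq I_0$.

Projections of this kind are standard for mixture models (Amari & Kawanabe, 1997; Bonhomme, 2012). Theorem 1 identifies the result of the projection.

**Theorem 3.** *Suppose that Assumption 3 holds and $I^*$ is nonsingular.*

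*(i) For every estimator $\hat\theta$ and every $v\in\mathbb R^m$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup\ n\,\mathbb E_\Pi\big[\{v^\top(\hat\theta-\theta)\}^2\big]\ \ge\ v^\top(I^*)^{-1}v,\tag{8}$$
*where the supremum is over pairs $(\theta,\Pi)$ in the model with $\|\theta-\theta^*\|+\|p_\Pi-p_{\Pi^*}\|_1\le c/\sqrt n$.*

*(ii) Under the conditions of Theorem 1, $\ell^*$ is a shuffled IV function, and Algorithm 1 gives a regular estimator with*
$$\sqrt n(\hat\theta-\theta^*)\Rightarrow N\big(0,(I^*)^{-1}\big).$$
*In the remaining cases, the same limit is attainable from any $\sqrt n$-consistent initial estimator.*

The proof is given in Appendix B. We call the procedure "sLSTD learning."

---
**Algorithm 1** sLSTD. Hats on $A$, $Y$ and $M$ denote averages over the $n$ trajectories.

1. For each history $u$, shuffle the function $1\{w\text{ begins with }u\}\,\epsilon_{|u|}(\theta)$. Stack the results as $g(w;\theta)=Y(w)-X(w)\theta$, and let $\hat A$ be the average of $X$.
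2. Set $\tilde\theta\leftarrow(\hat A^\top\hat A)^{-1}\hat A^\top\hat Y$.
3. Let $\hat M$ be the average of $g(w;\tilde\theta)g(w;\tilde\theta)^\top$, and set $\hat Z\leftarrow(\hat M+n^{-1/4}\mathrm{Id})^{-1}\hat A$.
4. Return $\hat\theta=(\hat Z^\top\hat A)^{-1}\hat Z^\top\hat Y$.
---

## 4. Comparison with TD Methods

We now compare these estimators with the oracle and with ordinary IV methods. In the classical on-policy setting, the worst-case price of an unlearnable model is an exact constant.

**Theorem 4.** *Consider on-policy continuing tasks that satisfy Assumption 3, in which each environment starts from its stationary distribution, $\mathbb E[\phi\phi^\top]$ is nonsingular, and $\sigma_P^2(s)=\sigma^2$ is constant. Then*
$$I^*\succeq I_{\rm LSTD}\succeq(1-\gamma^2)I_0.\tag{9}$$
*For every $T$ and $\gamma$, the infimum of $I^*/I_0$ over such problems with $m=1$ equals $1-\gamma^2$.*

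The proof is given in Appendix C. By Theorem 3, no estimator has a better worst-case efficiency than plain LSTD in this setting. Outside it, all IV methods can fail badly.

**Theorem 5.** *(i) For every multiple $L$ of 8, there is an off-policy problem with $m=1$, $T=26L+1\le S$, $|x|\le1$ and $1\le|r|\le2$, and a distribution $\Pi$, with the following properties. We have $I_0\le1$. One shuffled IV function has information $1-o(1)$ as $L\to\infty$. Every IV function has information at most $e^{-L/32}$.*

*(ii) For every $\gamma$, there is an on-policy problem and a shuffled IV function $f$ such that each IV function has less information than $f$ in some single environment.*

The proof is given in Appendix D. In part (i), shuffling recovers almost all of the oracle information. Part (ii) shows that IV functions are not a complete class under the original criterion of Ueno et al. (2008), which involves no mixing of environments.

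## 5. Conclusion

We have shown that TD-type estimating functions generate all the others through shuffling, in episodic tasks and in continuing tasks with $T\le S$. This gives the efficient estimator when the environments cannot be learned. The gain over TD learning can be exponential, although LSTD has the best worst-case efficiency for stationary on-policy data with constant noise variance.

Some limitations remain. We have no explicit list of generators for continuing tasks with $T>S$. We treat the initial distribution as unknown, which excludes functions that are unbiased only under a stationary start. Finally, Algorithm 1 uses exponentially many instruments in $T$, so long trajectories require a smaller family.

## A. Proof of Theorem 1: The Complete Class

The "if" part follows from Lemma 1 and $\mathbb Ef=\mathbb E\bar f$. For the converse, fix $\theta$, an initial state $s_0$ and one coordinate of $f$. All paths below start at $s_0$.

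Regard the $p_e$ as indeterminates, and let $\mathcal T$ be the span of the monomials $p^u$ with $|u|\le T$. The monomial $p^u$ determines $|u|$. It also determines $s(u)$, by counting arrivals and departures. The *generating polynomial* of $f$ is
$$F=\sum_wf(w)p^w.$$
Two functions have the same shuffle if and only if they have the same generating polynomial.

Define the real affine space and its direction space
$$\mathcal L=\{\rho_s=1,\ \delta_s=0\text{ for all }s\},\qquad\mathcal L_0=\{\rho_s=0,\ \delta_s=0\text{ for all }s\}.$$
By Assumption 2, $\mathcal P_\theta$ has interior points in $\mathcal L$. Hence $F$ vanishes on all of $\mathcal L$.

**Lemma 2.** *Suppose that the task is episodic or $T\le S$. If $G\in\mathcal T$ is homogeneous of degree $t\ge1$ and vanishes on $\mathcal L_0$, then*
$$G=\sum_up^u\{a(u)\rho_{s(u)}+z(u)\delta_{s(u)}\}\tag{10}$$
*for some real coefficients, where $u$ ranges over histories of length $t-1$.*

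**Proof** The space $\mathcal L_0$ is invariant under separately rescaling the entries that leave each state. Split $G$ according to the numbers of departures from the states. Each part then vanishes on $\mathcal L_0$, so we may assume that these numbers are the same for all monomials of $G$.

They determine the multiset $\{s_1,\dots,s_{t-1}\}$. Choose a state $o$ outside it. In an episodic task take $o=\partial$; otherwise such a state exists because $t-1<S$. In every path represented in $G$, only the last transition can enter $o$.

For each $s$, choose two *reference transitions* from $s$ to $o$ with different residuals. By eq. (1), each of their two variables is a linear combination of $\rho_s$, $\delta_s$ and the nonreference variables leaving $s$. Substitute these expressions in $G$. A reference transition can occur only last, so the result is an expression of the form (10) plus a polynomial $G'$ in the nonreference variables.

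Now $G'$ vanishes on $\mathcal L_0$, and the nonreference variables are free coordinates on $\mathcal L_0$. Thus $G'=0$. (Q.E.D.)

If a polynomial vanishes on $\mathcal L$, its highest homogeneous part vanishes on $\mathcal L_0$. To see this, restrict it to a line in $\mathcal L$ and take the leading coefficient.

Apply Lemma 2 to the highest part of $F$, and subtract from $F$ the expression (10) with $\rho_{s(u)}$ replaced by $\rho_{s(u)}-1$. The remainder belongs to $\mathcal T$, vanishes on $\mathcal L$, and has lower degree. Repeating this step ends at a constant that vanishes on $\mathcal L$. Therefore
$$F=\sum_{\text{histories }u}p^u\{a(u)(\rho_{s(u)}-1)+z(u)\delta_{s(u)}\}.\tag{11}$$

Define a linear map $H$ on $\mathcal T$ by letting $H(p^u)$ be the sum of $p^w$ over the trajectories that begin with $u$. This is well defined, because the possible continuations depend only on $s(u)$ and $|u|$. The map $H$ fixes $F$ and annihilates $p^u(\rho_{s(u)}-1)$. It sends $p^u\delta_{s(u)}$ to the generating polynomial of $1\{w\text{ begins with }u\}\epsilon_{|u|}$.

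Applying $H$ to eq. (11) shows that $f$ and $g_z$ have the same generating polynomial. (Q.E.D.)

## B. Proof of Theorem 3: The Efficiency Bound

Write $p^*=p_{\Pi^*}$ and $\epsilon^*=\epsilon(\theta^*)$. For a positive $P\in\mathcal P_{\theta^*}$ and small $h$, put
$$p_e^{(h)}=p_e(1+\lambda_s\epsilon_e^*),\qquad\lambda_s=\frac{\mu_P(s)^\top h}{\sigma_P^2(s)-\mathbb E_P[\epsilon^*x\mid s]^\top h},$$
where $e$ leaves $s$. Direct substitution gives $P^{(h)}\in\mathcal P_{\theta^*+h}$. By Assumptions 1 and 3, this perturbation is uniformly smooth under $\Pi^*$, and the perturbed mixture has score $\ell$ at $h=0$.

Differentiating the zero-mean identity of a smooth estimating function gives
$$A=\mathbb E[f\ell^\top]=\mathbb E[f\ell^{*\top}].\tag{12}$$
In particular, $I_f\preceq I^*$.

*Lower bound.* Choose finitely many pairs of an initial state and a positive environment whose trajectory distributions $p_1,\dots,p_k$ span all those of the model at $\theta^*$. This is possible because positive environments are dense in $\mathcal P_{\theta^*}$. By definition, the estimating functions form the orthogonal complement of the functions $p_j/p^*$. Since $\ell-\ell^*$ has mean zero, its coordinates are linear combinations of the functions $p_j/p^*-1$.

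Mix these pairs into $\Pi^*$ with weights $t_j/\sqrt n$, where $t_j\ge0$, and perturb every environment by $h/\sqrt n$. The resulting scores
$$\xi=h^\top\ell+\sum_jt_j(p_j/p^*-1)$$
form a convex cone. Its linear span contains the coordinates of $\psi=(I^*)^{-1}\ell^*$, and $\mathbb E[\psi\xi]=h$. Thus $\psi$ is the efficient influence function.

For a convex tangent cone, the local asymptotic minimax theorem bounds the risk of any estimator below by that of $N(0,\mathbb E[\psi\psi^\top])$, for every subconvex loss (van der Vaart, 1998, Theorem 25.21). Any finite set of our alternatives lies in the neighborhood in eq. (8) once $c$ is large. This proves (i).

*Attainment.* Shuffling is an orthogonal projection in $L^2(p^*)$ and preserves the space of estimating functions. It therefore commutes with projection onto that space. The score $\ell$ is constant on classes, so $\ell^*$ is too. By Theorem 1, $\ell^*$ lies in the span of the coordinates of $g(w;\theta^*)$ in Algorithm 1.

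For this $g$, eq. (12) shows that the columns of $A$ lie in the range of $M$. With $M^+$ denoting the pseudoinverse,
$$\ell^*=(M^+A)^\top g,\qquad I^*=A^\top M^+A.$$
Hence $A$ has full column rank. It follows that $\tilde\theta-\theta^*$, $\hat A-A$ and $\hat M-M$ are all $O_p(n^{-1/2})$.

Put $Z_n=(M+n^{-1/4}\mathrm{Id})^{-1}A$, which tends to $M^+A$. Then
$$\hat Z-Z_n=(\hat M+n^{-1/4}\mathrm{Id})^{-1}\{(\hat A-A)-(\hat M-M)Z_n\}=O_p(n^{-1/4}).$$
Consequently,
$$\sqrt n(\hat\theta-\theta^*)=n^{-1/2}\sum_{i=1}^n\psi(w_i)+o_p(1).\tag{13}$$
The central limit theorem gives normality, and Le Cam's third lemma gives regularity.

For a continuing task with $T>S$, we construct a smooth spanning family differently. Fix any $\theta_0$. For each $(s,s')$, choose transitions $e^\pm$ with rewards $r^+\ne r^-$. On functions $k$ of one transition, define
$$(U_\theta k)(e)=k(e)-x(s,s')^\top(\theta-\theta_0)\,\frac{k(e^+)-k(e^-)}{r^+-r^-}.$$
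This map fixes constants and sends $\epsilon(\theta_0)$ to $\epsilon(\theta)$. Its inverse is obtained by reversing the sign of the correction. Its adjoint therefore carries the space $\mathcal L$ for $\theta$ onto the space $\mathcal L$ for $\theta_0$.

Take a basis of the functions whose generating polynomials vanish on the latter space, and apply $U_\theta$ to all $T$ transitions. This gives a basis $g(w;\theta)$ of the estimating functions that is polynomial in $\theta$. Let $\hat g$ be its sample mean, and let $\hat A=-\partial\hat g/\partial\theta$ at the initial estimator $\tilde\theta$. With $\hat Z$ as before, Taylor expansion shows that $\tilde\theta+(\hat Z^\top\hat A)^{-1}\hat Z^\top\hat g(\tilde\theta)$ satisfies eq. (13). (Q.E.D.)

## C. Proof of Theorem 4: The Constant $1-\gamma^2$

The first inequality in eq. (9) follows from eq. (12). The second uses the contraction geometry familiar from approximation bounds for TD learning (Tsitsiklis & Van Roy, 1997; Scherrer, 2010).

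Take norms under the joint distribution of the environment and a stationary state. Let $V=\phi^\top v$ with $\|V\|=1$, and put $c=\langle V,PV\rangle$. Stationarity gives $\|PV\|\le1$, so
$$v^\top I_0v=T\sigma^{-2}\|V-\gamma PV\|^2\le T\sigma^{-2}(1-2\gamma c+\gamma^2).$$
For LSTD, the function $V-\gamma PV$ is replaced by its projection onto the span of the features. That span contains $V$, so
$$v^\top I_{\rm LSTD}v\ge T\sigma^{-2}(1-\gamma c)^2.$$
The inequality now follows from
$$(1-\gamma c)^2-(1-\gamma^2)(1-2\gamma c+\gamma^2)=\gamma^2(c-\gamma)^2\ge0.$$

For sharpness, take states $s=(y,i)\in\{\pm1\}\times\{1,\dots,K\}$, with $\phi(s)=y$ and $\theta^*=0$. Rewards are independent fair signs. An environment is drawn by giving each state an independent sign $\eta_s$ with mean $\gamma y$. Fix $\beta\in(0,1)$. The next label $i'$ is uniform, and the next sign has distribution
$$P_s(y')=(1+\beta\eta_sy')/2.$$
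Thus $\mu_P(s)=y-\gamma\beta\eta_s$. Let $\bar P(y'\mid y)=(1+\gamma\beta yy')/2$ be the average of $P_s$.

As $K\to\infty$, the stationary distribution tends to the uniform one in total variation, in probability. Hence $I_0/T\to1-2\gamma^2\beta+\gamma^2\beta^2$.

Keep the dynamics fixed, and give the reward on each transition the mean $\theta\nu$, where
$$\nu=\mu_P(s)\,\bar P(y'\mid y)/P_s(y').$$
The Bellman equation then holds at $\theta$. The score of this family at zero is $\xi=\mathbb E[\sum_tr_t\nu_t\mid w]$, and $\nu$ is bounded uniformly in $K$. Replacing the stationary start by a uniform start changes the joint law of $(P,w)$ by $o(1)$ in total variation, so it changes $\mathbb E\xi^2$ by $o(1)$.

With probability at least $1-T^2/K$, the departure states are distinct. In that case, the posterior of $\eta_{s_t}$ is its prior multiplied by $P_{s_t}(y_{t+1})/\bar P(y_{t+1}\mid y_t)$. This factor cancels the ratio in $\nu$, leaving
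$$\mathbb E[\nu_t\mid w]=(1-\gamma^2\beta)y_t.$$
Therefore $\mathbb E\xi^2\to T(1-\gamma^2\beta)^2$.

For $2K\ge T$, the function $\ell^*$ is a shuffled IV function. Differentiating its zero-mean identity along the present family gives $\mathbb E[\ell^*\xi]=I^*$, and hence $I^*\le\mathbb E\xi^2$. Thus
$$\limsup_{K\to\infty}\frac{I^*}{I_0}\le\frac{(1-\gamma^2\beta)^2}{1-2\gamma^2\beta+\gamma^2\beta^2}.$$
The right side tends to $1-\gamma^2$ as $\beta\to1$. (Q.E.D.)

## D. Proof of Theorem 5: The Gain from Shuffling

*The environments.* We hide the optimal instrument by secret sharing (Shamir, 1979). Let $k=5L/8$. Take a finite field of characteristic 2 with distinct elements $\alpha_0,\dots,\alpha_L$, and draw a uniform polynomial $Q$ of degree less than $k$. Let $\eta\in\{\pm1\}$ be a balanced function of $Q(\alpha_0)$. Any $k$ of the *shares* $Q(\alpha_1),\dots,Q(\alpha_L)$ determine $\eta$, and any fewer are independent of it.

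The environment starts at $v_1$ and follows the cycle
$$v_1\to\dots\to v_L\to c_1\to\dots\to c_{12L}\to d\to b_\eta\to v_1.$$
At each step in $v_i$, it takes a self-loop with probability $1/2$. The magnitude of the reward on this loop is a number in $(1,2]$ encoding the $i$th share. All other magnitudes are 1, and all signs are independent and fair. Thus $\theta^*=0$. Unused states can be added to make $S\ge T$.

Set $x=\pm1$ on transitions entering $b_\pm$, and $x=0$ otherwise. This is an off-policy problem in which the features vanish on the logged actions. Since $T=26L+1$, each of $c_{12L}$ and $d$ is left at most once. In particular, $I_0\le1$.

*IV functions.* Before leaving $d$, the learner has seen each share independently with probability $1/2$. By Hoeffding's inequality, the event $E$ that it has seen at least $k$ shares has probability at most $e^{-L/32}$. Outside $E$, the conditional mean of $\eta$ is zero.

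Let $z_d$ be the instrument on leaving $d$, set to zero if this never happens. Then
$$A^2=\mathbb E[z_d\eta1_E]^2\le e^{-L/32}\,\mathbb E[z_d^2]\le e^{-L/32}M.$$

*A shuffled IV function.* For $R\subseteq\{1,\dots,L\}$, let $D(R)=\eta$ if $|R|\ge k$, and $D(R)=0$ otherwise. This is computable from the shares in $R$. Put $h(0)=0$, $h(1)=2$, and $h(j)=1$ for $j\ge2$. Then
$$\frac1{N+1}\sum_{j=0}^Nh(j)=1\{N\ge1\}.\tag{14}$$

Let $n_i$ be the number of loops at $v_i$ in the first lap. On first leaving $d$, use the instrument
$$z=\sum_RD(R)\prod_{i\in R}h(n_i)\prod_{i\notin R}\{1-h(n_i)\}.\tag{15}$$
Use zero at all other times and on histories that are impossible under $\Pi$. Since $h(0)=0$, eq. (15) uses only shares already seen. Also $|z|\le3^L$. The shuffled function is $\bar z\epsilon_d$, where $\bar z$ is the class average of $z$ and $\epsilon_d$ is the residual on leaving $d$.

Let $N_i$ count the loops at $v_i$ in the first two laps of the untruncated process. The loop count $n_i$ of one lap satisfies $\mathbb E(3/2)^{n_i}=2$, so
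$$\Pr\Big(\sum_iN_i\ge12L\Big)\le4^L(2/3)^{12L}\le27^{-L}.$$
This event contributes at most $3^{-L}$ to $\mathbb E\bar z^2$ and to $\mathbb E|\bar z|$.

On its complement, the trajectory passes completely through $v_1,\dots,v_L$ twice. Equivalent trajectories differ only in the order of rewards on repeated moves and in how the loops are divided between the laps. Under shuffling, the $n_i$ are therefore independent and uniform on $\{0,\dots,N_i\}$. Eqs. (14) and (15) give
$$\bar z=D(\{i:N_i\ge1\}).$$
The events $N_i\ge1$ are independent and have probability $3/4$. Fewer than $k$ of them occur with probability at most $e^{-L/32}$. Hence $\bar z\to\eta$ in $L^2$, uniformly in $Q$. It follows that $A\to1$ and $M\to1$, which proves (i).

*The on-policy variant.* Write $c=c_{12L}$. Set $\phi(c)=1$, $\phi(b_\pm)=\mp1/\gamma$, and $\phi=0$ elsewhere. Reduce the reward magnitudes on leaving $c$ and $d$ to $1/L$. These two transitions have $x=1$ and $x=\eta$. At most three other transitions of a trajectory have $x\ne0$, each with $|x|\le1/\gamma$ and reward magnitude 1.

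The shuffled IV function $f=\epsilon_c+\bar z\epsilon_d$ has information $(2-o(1))L^2$, uniformly over the environments. Suppose that an IV function matches it in each of them, with instruments $z_c$ and $z_d$ at these two transitions.

In a given environment, normalize this function so that $M=1$, and put $W=(z_c,\eta z_d)/L$. Then $\mathbb E\|W\|^2\le1$. By Cauchy–Schwarz, the other transitions contribute at most $\sqrt3/\gamma$ to $|A|$. Hence
$$|\mathbb E[W_1+W_2]|\ge\sqrt2-o(1).$$
This forces $W$ to lie within $o(1)$ in $L^2$ of one of the constant vectors $\pm(1,1)/\sqrt2$.

Thus the sign of $z_cz_d$, which is unaffected by the normalization, equals $\eta$ with probability $1-o(1)$ in every environment. But this sign is determined before $d$ is left. Averaged over $Q$, no such guess succeeds with probability above $1/2+e^{-L/32}$. This is a contradiction for large $L$. (Q.E.D.)
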